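# The optimal mean–variance return in Gaussian factor models with a known residual graph: a spectral radius threshold

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62H12, 62C20

**Keywords:** Factor model; Mean–variance optimization; Minimax rate; Spectral radius

**Abstract.** We study estimation of the optimal mean–variance return from $n$ observations of a Gaussian factor model. The error covariance matrix is supported on an arbitrary known graph, up to a remainder of spectral norm $n^{-1/2}$, and its eigenvalues are bounded above and below. The number of assets $p$ is at most polynomial in $n$, and the efficient-frontier constants are nondegenerate on the scale $p$. Let $\lambda$ and $\Delta$ be the spectral radius and maximum degree of the graph. Latent factors, if present, are pervasive and fixed in number, and we then require $n=O(p)$ and $\Delta=o(p)$. If $\lambda\log^2n=o(n)$, the minimax relative error has exact order $n^{-1/2}+\sqrt\Delta/n$. If $\lambda\ge n^{1+\eta}$ for a fixed $\eta>0$, no estimator is uniformly consistent, whatever the shape of the graph. In contrast, no portfolio rule is uniformly asymptotically optimal once $\Delta/n\to\infty$, and $\Delta$ can be as large as $\lambda^2$.

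## 1. Introduction

The mean–variance (MV) problem of Markowitz [14] asks for the largest expected return available at a given risk. Its solution depends on the mean $\boldsymbol\mu$ and covariance matrix $\Sigma_y$ of $p$ asset returns. Substituting sample moments overstates this return when $p$ is comparable to the sample size $n$. Bai, Liu and Wong [3] and El Karoui [7] corrected the bias for $p<n$.

To reach $p>n$, Chen, Huang and Pan [5] used a latent factor model with a structured error covariance matrix; see also [8]. They estimated $\Sigma_y^{-1}$ in spectral norm and deduced consistency for the three scalars that determine the optimal return. Their theory finds the structure by thresholding. Their case study takes it as known, retaining only the error covariances within a sector. Since the target is one number, it is natural to ask which known patterns of dependence allow it to be estimated, whether or not the matrix can be.

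Represent the pattern by a graph with maximum degree $\Delta$. Results that pass through the matrix require $n$ to exceed $\Delta$. The thresholding bounds of [5,8] need $n\gg\Delta^2\log p$. For a known pattern without factors, Levina and Vershynin [12] and Chen, Gittens and Tropp [6] reduced this to $\Delta$ times logarithmic factors.

Direct estimation of such scalars has been studied mainly for the complete graph. Verzelen and Gassiat [18] and Kong and Valiant [11] treated the residual variance of a regression, which is the reciprocal of a diagonal entry of a precision matrix. Their results put its sample complexity at $p^{1-o(1)}$. More recently, Hong, Li and Pan [10] developed estimators of precision quadratic forms for $p>n$, and Lu [13] obtained minimax exponents for linear functionals in dense regression with $p$ proportional to $n$. Fan, Weng and Zhou [9] instead imposed sparsity on the optimal portfolio. We know of no characterization for a general graph.

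We show that, in the Gaussian model of Assumptions A–D below, the governing quantity is the spectral radius $\lambda$ of the adjacency matrix. The optimal return can be estimated consistently if $\lambda=o(n)$, and cannot be if $\lambda\ge n^{1+\eta}$. We also find the minimax rate, up to constants, when $\lambda\log^2n=o(n)$. Since $\sqrt\Delta\le\lambda\le\Delta$, estimating the return can require only about the square root of the sample size needed to earn it.

The upper bound uses polynomial approximation of the inverse with unbiased estimates of the powers, an idea taken from [11]. The main work is the lower bound. A graph with large spectral radius need contain neither a large enough star nor a large enough dense block for existing arguments to apply. We hide one sign at the end of a long chain of layers in the graph. The construction is motivated by information percolation [1,15], but those results need independent observations on the edges, and sample covariances are dependent. We instead integrate out alternate layers exactly, which leaves a weakly coupled Ising model.

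Section 2 gives the model, the estimator and the results. All proofs are in the Appendix.

## 2. Models and estimation method

As in [5], for a given risk level $\sigma_0>0$ the target is

$$R=\max\{\mathbf w^\top\boldsymbol\mu:\ \mathbf w^\top\mathbf 1_p\le1,\ \mathbf w^\top\Sigma_y\mathbf w\le\sigma_0^2\}.\tag{2.1}$$

Put $\Psi=(\boldsymbol\mu,\mathbf 1_p)$ and

$$\Gamma=\frac1p\Psi^\top\Sigma_y^{-1}\Psi=\frac1p\begin{pmatrix}\mathcal A&\mathcal B\\ \mathcal B&\mathcal C\end{pmatrix}.$$

Lagrange duality for the budget constraint gives

$$R=\min_{s\ge0}\Big\{s+\sigma_0\sqrt{p\,(1,-s)\Gamma(1,-s)^\top}\Big\}.\tag{2.2}$$

In particular, $R=\sigma_0\sqrt{\mathcal A}$ if $\mathcal B\le0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $M^+$ for the Moore–Penrose inverse.

### 2.1. The factor model

We observe

$$\mathbf y_t=\boldsymbol\mu+\mathbf B^\top\mathbf f_t+\mathbf u_t,\qquad t=1,\dots,n,\tag{2.3}$$

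where $\mathbf B$ is an unknown $K\times p$ matrix and the factors $\mathbf f_t$ are unobserved. The case $K=0$ is allowed. With $\operatorname{cov}(\mathbf f_t)=I_K$, we have $\Sigma_y=\mathbf B^\top\mathbf B+\Sigma_u$.

Let $G=G_n$ be a known simple graph on $\{1,\dots,p\}$, with adjacency matrix $A$, spectral radius $\lambda=\|A\|$ and maximum degree $\Delta$. Put $\bar A=A+I$, and let $\mathcal G$ denote entrywise multiplication by $\bar A$. For known constants $0<c_0<1<c_1$, define

$$\mathbb U_p(G)=\big\{\Sigma:\ c_0I\preceq\Sigma\preceq c_1I,\ \ \|\Sigma-\mathcal G\Sigma\|\le n^{-1/2}\big\}.$$

Like the class in [5], it allows small covariances outside the main pattern.

**Example 1** (*Sectors and bands*). If $G$ is a union of disjoint sectors, the largest of size $d$, then $\lambda=\Delta=d-1$. The AR(1) example of [5], with the order of the assets known and suitable $c_0,c_1$, is covered by a band of width $O(\log n)$.

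**Example 2** (*Hubs*). Suppose each edge joins a large firm to a small one. If large firms have at most $D$ links and small firms at most $b$, then $\lambda\le\sqrt{bD}$. Equality holds when all degrees attain these bounds.

### 2.2. The estimator

Fix an integer $1\le k\le n^{1/4}$. Take disjoint blocks of observations, of sizes $n_0=\lfloor n/2\rfloor$ and $n_j=\lfloor n/(4j^2)\rfloor$ for $j=1,\dots,k$.

From block 0, compute the sample mean $\widehat{\boldsymbol\mu}$ and the $p\times K$ matrix $V$ of leading orthonormal eigenvectors of the sample covariance matrix. Set $Q=I-VV^\top$ and $\widehat\Psi=(\widehat{\boldsymbol\mu},\mathbf 1_p)$.

Within block $j\ge1$, regress $Q\mathbf y_t$ on a constant and $V^\top\mathbf y_t$. Let $S_j$ be the residual covariance matrix, with divisor $n_j-K-1$. Define

$$M_j=\operatorname*{arg\,min}_{M=M^\top=\mathcal GM}\|S_j-QMQ\|_F,$$

taking the solution of least Frobenius norm if there are several. When $K=0$, we have $Q=I$ and $M_j=\mathcal GS_j$.

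The matrices $M_j$ can be far from $\Sigma_u$ in spectral norm, so we do not invert them. Put $\gamma=1/(2c_1)$ and $T_j=Q(I-\gamma M_j)Q$. Let $\widehat\Gamma_k$ be the symmetric part of

$$\frac\gamma p\sum_{m=0}^k\widehat\Psi^\top Q\,T_m\cdots T_1\,Q\widehat\Psi,\tag{2.4}$$

where the empty product is the identity. Define $\widehat R_k$ by substituting $\widehat\Gamma_k$ into (2.2) if it is positive definite, and set $\widehat R_k=0$ otherwise. The computation takes polynomial time.

### 2.3. Asymptotic theory

We work under the following conditions.

**Assumption A.** The number $K$ is fixed and known, $p\to\infty$, and $p\le n^\alpha$ for a fixed $\alpha>0$. If $K\ge1$, then also $n\le c_4p$ for a constant $c_4$, and $\Delta/p\to0$.

**Assumption B.** The $\mathbf u_t$ are i.i.d. $N(0,\Sigma_u)$, with $\Sigma_u\in\mathbb U_p(G)$.

**Assumption C.** The $\mathbf f_t$ are i.i.d. $N(0,I_K)$ and independent of the errors. The entries of $\mathbf B$ are bounded in absolute value by a constant $c_2\ge\sqrt{8K}$, and $\mathbf B\mathbf B^\top\succeq c_0pI_K$.

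**Assumption D.** We have $\|\boldsymbol\mu\|^2\le c_1p$ and $\Gamma\succeq c_3I_2$, for a constant $0<c_3\le1/20$.

Assumption D uses the normalization by $p$ of [5, Theorem 2.3]. The numerical restrictions on $c_2$ and $c_3$ only ensure that the model contains the examples used in the lower bounds. Below, $c$ and $C$ are positive constants depending only on $K,\alpha,c_0,\dots,c_4$, and on $\eta$ where it appears. All bounds are for sufficiently large $n$.

**Lemma 2.1.** *Under Assumptions A–C, there is an event determined by block 0, of probability at least $1-1/n$, on which the following holds. Given block 0, the $M_j$ are independent with a common mean $M$, and*

(i) $\ \|M-\Sigma_u\|+\|(QMQ)^+-\Sigma_y^{-1}\|\le Cn^{-1/2}$;

(ii) *for all $a,b\in\mathbb R^p$,*

$$\operatorname{var}(a^\top M_jb)\le\frac{Cj^2}{n}\sum_{i,l}\bar A_{il}\,a_i^2b_l^2 .$$

Define the loss and the minimax risk by

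$$L(\widehat R,R)=\min\{|\widehat R/R-1|,1\},\qquad \mathcal R_n(G)=\inf_{\widehat R}\sup E\,L(\widehat R,R).$$

Here and below, the supremum is over all $(\boldsymbol\mu,\mathbf B,\Sigma_u)$ satisfying Assumptions B–D. Put

$$r_n=\frac1{\sqrt n}+\frac{\sqrt\Delta}{n},\qquad \theta=1-\frac{c_0}{4c_1}.$$

**Theorem 2.1.** *Under Assumptions A–D, for $1\le k\le n^{1/4}$,*

$$\sup E\,L(\widehat R_k,R)\le C\theta^k+Cr_n\sum_{m=0}^k(m+1)^3\Big(\theta^2+\frac{Ck^2(\lambda+1)}n\Big)^{m/2}.$$

The next theorem shows that the dependence on $\lambda/n$ belongs to the problem and not only to this estimator.

**Theorem 2.2.** *Under Assumptions A–D, the following bounds hold for every graph, even if $\boldsymbol\mu$ and $\mathbf B$ are known.*

(i) $\mathcal R_n(G)\ge c\min\{r_n,1\}$.

(ii) *For each fixed $\eta>0$ there is $c>0$ such that $\mathcal R_n(G)\ge c$ whenever $\lambda\ge n^{1+\eta}$.*

Together these give the main result.

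**Theorem 2.3.** *Suppose Assumptions A–D hold.*

(i) *If $\lambda\log^2n=o(n)$, then*

$$\mathcal R_n(G)\asymp\frac1{\sqrt n}+\frac{\sqrt\Delta}n .$$

*This rate is attained by $\widehat R_k$ with $k=\lceil\log n/(2\log(1/\theta))\rceil$.*

(ii) *If $\lambda=o(n)$, then $\mathcal R_n(G)\to0$.*

(iii) *If $\Delta\le n^{2-\eta}$ for a fixed $\eta>0$, then*

$$\mathcal R_n(G)\to0\quad\Longleftrightarrow\quad\limsup_{n\to\infty}\frac{\log(\lambda+1)}{\log n}\le1 .$$

Choosing the portfolio can be much harder. Let $\mathrm{SR}(\mathbf w)=\mathbf w^\top\boldsymbol\mu/(\mathbf w^\top\Sigma_y\mathbf w)^{1/2}$, with $\mathrm{SR}(0)=0$. Its maximum is $\sqrt{\mathcal A}$.

**Theorem 2.4.** *Under Assumptions A–D, if $\Delta/n\to\infty$, then*

$$\liminf_{n\to\infty}\ \inf_{\widehat{\mathbf w}}\ \sup E\big[1-\mathrm{SR}(\widehat{\mathbf w})^2/\mathcal A\big]>0 .$$

**Remark 2.1.** Consider graphs satisfying Assumption A.

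- For every $d$-regular graph, the rate is $n^{-1/2}$ if $d\log^2n=o(n)$, and consistency is impossible if $d\ge n^{1+\eta}$. This holds for disjoint sectors and for graphs without short cycles alike.
- In Example 2, take $b$ bounded and $D\asymp n^{3/2}$, with the degree bounds attained. The optimal return is estimable at rate $n^{-1/4}$, although no rule is uniformly close to the optimal Sharpe ratio.
- Keep this $D$ and take $b\asymp n^{0.7}$. Then $r_n\to0$ and every subgraph has average degree $o(n)$. Nevertheless $\lambda\asymp n^{1.1}$, so consistency is impossible.

**Remark 2.2.** Unlike the theory in [5], ours assumes a known graph and Gaussian data. For $K=0$, Theorem 2.1 needs only $\operatorname{var}(\mathbf u_t^\top U\mathbf u_t)\le C\|U\|_F^2$ for all symmetric $U$. Indeed, Lemma 2.1(ii) then follows from

$$\operatorname{var}\operatorname{tr}(US_j)=\frac{\operatorname{var}(\mathbf u_t^\top U\mathbf u_t)}{n_j}+\frac{2\operatorname{tr}\{(U\Sigma_u)^2\}}{n_j(n_j-1)}.$$

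This covers $\mathbf u_t=\Sigma_u^{1/2}\mathbf z_t$, where $\mathbf z_t$ has independent standardized coordinates with bounded fourth moments.

The proof of Theorem 2.2(ii) uses an off-graph remainder of norm $o(n^{-1/2})$. We do not claim that bound for the smaller class with exact zeros. Nor do we determine the exact rate between the ranges of Theorems 2.3(i) and 2.2(ii).

## Appendix

We first record three known inequalities. Part (i) is from [17], part (ii) is [16, Theorem 4.1.1], and part (iii) is [12, Lemma 3.2].

**Lemma A.1.**

(i) *For independent centered symmetric $d\times d$ random matrices $Z_j$, with $d\ge2$,*

$$E\Big\|\sum_jZ_j\Big\|\le C\sqrt{\log d}\,\Big\|\sum_jEZ_j^2\Big\|^{1/2}+C\log d\,\Big(E\max_j\|Z_j\|^2\Big)^{1/2}.$$

(ii) *For fixed $d_1\times d_2$ matrices $U_j$ and i.i.d. standard normal $z_j$,*

$$E\Big\|\sum_jz_jU_j\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_jU_jU_j^\top\Big\|,\Big\|\sum_jU_j^\top U_j\Big\|\Big\}^{1/2}.$$

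(iii) *Let $Y$ be a centered Gaussian vector and $Y'$ an independent copy. With suprema over any bounded set of symmetric matrices $U$,*

$$E\sup_U|Y^\top UY-EY^\top UY|\le2E\sup_U|Y^\top UY'|.$$

**Proof of Lemma 2.1.** Suppose $K\ge1$. For $K=0$, Steps 1 and 2 are unnecessary, and Step 3 applies with $Q=I$, $\Sigma^c=\Sigma_u$ and $\mathcal T=\mathcal G$.

*Step 1: principal components.* Let $\nu=n_0-1$. The sample covariance matrix of block 0 can be written as $S_0=YY^\top$, where $Y=(\mathbf B^\top F+U)/\sqrt\nu$ and $F,U$ have $\nu$ independent columns distributed as $\mathbf f_t,\mathbf u_t$. By standard Gaussian tail bounds, outside an event of probability $Cpe^{-cn}\le1/n$,

- the singular values of $F/\sqrt\nu$ lie in $[1/2,2]$;
- $\|U\|/\sqrt\nu\le C\sqrt{p/n}$;
- $\max_i(S_0)_{ii}\le C$.

Work on this event. By Weyl's inequality, the $K$th singular value of $Y$ is at least $c\sqrt p$, and $\|QY\|\le\|U\|/\sqrt\nu$. Hence $\|Q\mathbf B^\top F\|\le2\|U\|$. Also, the $i$th row $V_i$ of $V$ satisfies $cp\|V_i\|^2\le(S_0)_{ii}$. Thus

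$$\|Q\mathbf B^\top\|\le C\sqrt{p/n},\qquad\max_i\|V_i\|^2\le C/p.\tag{A.1}$$

*Step 2: the conditional covariance.* Condition on block 0. For a new observation $\mathbf y$, put $\Sigma^c=\operatorname{cov}(Q\mathbf y\mid V^\top\mathbf y)$.

By (A.1), $W=V^\top\mathbf B^\top$ satisfies $W^\top W=\mathbf B\mathbf B^\top-\mathbf BQ\mathbf B^\top\succeq cpI$. Therefore $\Omega=V^\top\Sigma_yV\succeq cpI$, and $\Lambda=Q\mathbf B^\top W^{-1}$ has norm at most $Cn^{-1/2}$. The matrix $P=Q-\Lambda V^\top$ annihilates $\mathbf B^\top$, so

$$\Sigma^c=P\Sigma_uP^\top-P\Sigma_uV\Omega^{-1}V^\top\Sigma_uP^\top.$$

Its difference from $Q\Sigma_uQ$ has rank at most $3K$ and norm $O(n^{-1/2})$. Consequently

$$\|\Sigma^c-Q\Sigma_uQ\|_F\le Cn^{-1/2}.\tag{A.2}$$

The regression coefficient of $Q\mathbf y$ on $V^\top\mathbf y$ is $\Lambda_*=\Lambda+P\Sigma_uV\Omega^{-1}$, which also has norm $O(n^{-1/2})$. Block inversion gives

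$$\Sigma_y^{-1}=(Q-\Lambda_*V^\top)^\top(\Sigma^c)^+(Q-\Lambda_*V^\top)+V\Omega^{-1}V^\top.$$

By (A.2), $\Sigma^c\succeq c_0Q/2$. It follows that

$$\|\Sigma_y^{-1}-(\Sigma^c)^+\|\le Cn^{-1/2}.\tag{A.3}$$

*Step 3: the least squares fit.* The maps $\mathcal G$ and $\mathcal Q:Z\mapsto QZQ$ are orthogonal projections for the Frobenius inner product on symmetric matrices. If $Z=\mathcal GZ$, each column of $Z$ has at most $\Delta+1$ nonzero entries. Hence (A.1) and Cauchy–Schwarz give

$$\|Z-\mathcal QZ\|_F^2\le2\|V^\top Z\|_F^2\le\frac{C(\Delta+1)}p\|Z\|_F^2\le\frac12\|Z\|_F^2.$$

Thus $\mathcal{GQG}$ is invertible on the range of $\mathcal G$, with inverse of norm at most 2. The normal equations give $M_j=\mathcal TS_j$, where

$$\mathcal T=(\mathcal{GQG})^{-1}\mathcal{GQ}.$$

Given block 0, $(n_j-K-1)S_j$ is Wishart with scale $\Sigma^c$ and $n_j-K-1\ge n/(8j^2)$ degrees of freedom. So the $M_j$ are independent with mean $M=\mathcal T\Sigma^c$.

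Write $\Sigma_u=\mathcal G\Sigma_u+Z_0$. Since $\mathcal GZ_0=0$,

$$\|\mathcal TZ_0\|_F\le2\|\mathcal QZ_0-Z_0\|_F\le C\|Z_0\|\le Cn^{-1/2}.$$

Moreover, $\mathcal{TQ}=\mathcal T$ and $\mathcal{TG}=\mathcal G$. With (A.2), this yields $\|M-\mathcal G\Sigma_u\|_F\le Cn^{-1/2}$, and hence $\|M-\Sigma_u\|\le Cn^{-1/2}$. Combining this with (A.2) and (A.3) proves (i).

For symmetric $Z$, the adjoint satisfies $\|\mathcal T^*Z\|_F\le2\|\mathcal GZ\|_F$. The Wishart variance formula gives

$$\operatorname{var}\operatorname{tr}(ZM_j)\le\frac{2\|\Sigma^c\|^2\|\mathcal T^*Z\|_F^2}{n_j-K-1}\le\frac{Cj^2}n\|\mathcal GZ\|_F^2.$$

Taking $Z=(ab^\top+ba^\top)/2$ proves (ii). $\square$

**Proof of Theorem 2.1.** Condition on block 0, on the event in Lemma 2.1. The eigenvalues of $M$ lie in $[c_0/2,2c_1]$. Hence $T=ET_j=Q(I-\gamma M)Q$ has norm at most $\theta$, and

$$\Big\|\gamma\sum_{m=0}^kT^mQ-\Sigma_y^{-1}\Big\|\le C(\theta^k+n^{-1/2}).\tag{A.4}$$

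By independence, $E(T_m\cdots T_1)=T^m$. It remains to bound the variance.

For symmetric $P$, let $\operatorname{dg}(P)$ be its vector of diagonal entries, and define

$$\mathcal D(P)=TPT,\qquad\mathcal N(P)=Q\operatorname{diag}\{\bar A\operatorname{dg}(QPQ)\}Q.$$

Both maps are self-adjoint and preserve positive semidefiniteness. For the Frobenius inner product, their norms are at most $\theta^2$ and $\lambda+1$, respectively. The entries of $\bar A$ are at most 1, and its columns have norm at most $\sqrt{\Delta+1}$. Hence, for unit vectors $a,b$,

$$a^\top\mathcal N(bb^\top)a\le1,\qquad\|\mathcal N(bb^\top)\|_F\le\sqrt{\Delta+1}.\tag{A.5}$$

Fix $1\le m\le k$ and put $\varepsilon=Cm^2/n$. For $j\le m$, Lemma 2.1(ii) gives

$$E(T_jPT_j)\preceq(\mathcal D+\varepsilon\mathcal N)(P).$$

This holds first for $P=bb^\top$, and then by linearity for all $P\succeq0$. Iterating,

$$\operatorname{var}(a^\top T_m\cdots T_1b)\le a^\top\big[\{(\mathcal D+\varepsilon\mathcal N)^m-\mathcal D^m\}(bb^\top)\big]a.$$

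Expand the power, noting that $\mathcal D(bb^\top)=(Tb)(Tb)^\top$. By (A.5), a term with one factor $\mathcal N$ is at most $\varepsilon\theta^{2(m-1)}$. In a term with $r\ge2$ such factors, use (A.5) for the first and, by self-adjointness, the last. Use the operator norm for the others. The term is then at most

$$\varepsilon^r\theta^{2(m-r)}(\Delta+1)(\lambda+1)^{r-2}.$$

Since $\binom mr\le m^2\binom{m-2}{r-2}$, the variance is at most

$$m\varepsilon\theta^{2m-2}+m^2\varepsilon^2(\Delta+1)\{\theta^2+\varepsilon(\lambda+1)\}^{m-2}.$$

As $\theta\ge3/4$, the standard deviation is therefore at most

$$Cm^3r_n\{\theta^2+Ck^2(\lambda+1)/n\}^{m/2}.\tag{A.6}$$

Next, $\|\Psi\|^2\le Cp$ and $E\|\widehat\Psi-\Psi\|^2=\operatorname{tr}(\Sigma_y)/n_0\le Cp/n$. Apply (A.4) and (A.6) to the columns of $Q\widehat\Psi$ and sum over $m$. This bounds $E\min\{\|\widehat\Gamma_k-\Gamma\|,1\}$ by the right side of the theorem.

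Finally, suppose $\|\widehat\Gamma_k-\Gamma\|\le c_3\delta$ with $\delta<1$. Then $(1-\delta)\Gamma\preceq\widehat\Gamma_k\preceq(1+\delta)\Gamma$, so (2.2) gives $|\widehat R_k/R-1|\le\delta$. $\square$

We turn to the lower bounds. Put $\tau=\min\{1-c_0,\,c_1-1,\,1/2\}$. Let $\mathcal I$ be a set of at most $p/2+2$ vertices. Call a covariance matrix $\Sigma$ on $\mathcal I$ *admissible* if its extension by the identity belongs to $\mathbb U_p(G)$.

**Lemma A.2.** *Fix $a\in\mathbb R^{\mathcal I}$ with $\|a\|\le1$. Consider two priors on $\Sigma$, under each of which $\Sigma$ is admissible with probability at least $1-\varepsilon>0$. Suppose that $a^\top\Sigma^{-1}a$ equals a constant $q_+$ under the first and a constant $q_-$ under the second. Let $P_\pm$ be the corresponding mixture laws of $n$ observations from $N(0,\Sigma)$. Then*

$$\mathcal R_n(G)\ge c|q_+-q_-|\{1-\mathrm{TV}(P_+,P_-)\}-\varepsilon.$$

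**Proof of Lemma A.2.** Divide the remaining vertices as equally as possible into three sets $\mathcal I_1,\mathcal I_2,\mathcal I_3$. Each has size at least $p/7$. Give these vertices independent standard normal errors.

Set $\boldsymbol\mu=(c_0/8)\sqrt p\,a$ on $\mathcal I$, set it to $-1$ on $\mathcal I_1$, and set it to zero elsewhere. If $K\ge1$, divide $\mathcal I_3$ into $K$ groups of size at least $p/(8K)$. Let the $j$th factor have loading $\sqrt{8K}$ on the $j$th group and zero elsewhere.

Then Assumption C holds, $\|\boldsymbol\mu\|^2\le p$, and $\Sigma_y$ is block diagonal. The blocks $\mathcal I_1,\mathcal I_2$ alone give

$$\Gamma\succeq\frac17\begin{pmatrix}1&-1\\-1&2\end{pmatrix}\succeq\frac1{20}I_2.$$

For admissible $\Sigma$, we have $\mathcal B\le p/8-p/7<0$. Therefore

$$R=\sigma_0\sqrt{\mathcal A},\qquad\mathcal A=(c_0/8)^2p\,a^\top\Sigma^{-1}a+|\mathcal I_1|.\tag{A.7}$$

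Since $q_\pm\le1/c_0$, the resulting returns satisfy $L(r,R_+)+L(r,R_-)\ge c|q_+-q_-|$ for every real $r$. The observations outside $\mathcal I$ are independent of those in $\mathcal I$ and have a fixed law. Integrate the last inequality against $\min(dP_+,dP_-)$. Discarding inadmissible parameters costs at most $\varepsilon$, because $L\le1$. $\square$

**Proof of Theorem 2.2(i).** First take a single vertex, $a=1$, and variances $1$ and $1+\tau n^{-1/2}$. The Kullback–Leibler divergence is bounded. Using $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ in Lemma A.2 gives $\mathcal R_n(G)\ge cn^{-1/2}$.

The other term follows from the usual mixture argument for a quadratic functional. If $\Delta\ge1$, take a vertex and $d=\min\{\Delta,\lfloor p/2\rfloor\}$ of its neighbors. Let $a=e_1$, and compare $\Sigma=I$ with

$$\Sigma=\begin{pmatrix}1&s^\top\\s&I_d\end{pmatrix},\qquad s=\frac{r\xi}{\sqrt d},\tag{A.8}$$

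where $\xi$ is uniform on $\{-1,1\}^d$ and $r^2=\tau^2\min\{1,\sqrt d/n\}$. Here $a^\top\Sigma^{-1}a=(1-r^2)^{-1}$. For an independent copy $s'$, Gaussian integration gives

$$1+\chi^2=E(1-s^\top s')^{-n}\le Ee^{2n|s^\top s'|}\le2e^{2n^2r^4/d}\le3.$$

Thus $\mathrm{KL}\le\log3$, and Lemma A.2 gives $\mathcal R_n(G)\ge cr^2\ge c\min\{1,\sqrt\Delta/n\}$. $\square$

Part (ii) needs two further lemmas. The first extracts a chain from any graph with large spectral radius.

**Lemma A.3.** *Suppose $p\le n^\alpha$, $\lambda\ge n^{1+\eta}$ and $\Delta\le n^2$. Fix an integer $\ell\ge2$. For large $n$, there are disjoint vertex sets*

$$H_0,L_1,H_1,\dots,L_\ell,H_\ell$$

*of total size at most $p/2+2$ with the following properties. Write $H=\bigcup_rH_r$ and $L=\bigcup_rL_r$. There are an entrywise nonnegative $H\times L$ matrix $N$, with columns $N_j$, and a nonnegative vector $v$ on $H$, such that $\|N\|\le1$ and $\|v\|\le1$. The entry $N_{ij}$ vanishes unless $ij$ is an edge with $j\in L_r$ and $i\in H_{r-1}\cup H_r$ for some $r$. Moreover,*

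$$\max_j\|N_j\|^2\le Cn^{-1-\eta/2},\qquad\max_i\sum_jN_{ij}^2\|N_j\|^2\le Cn^{-2-\eta},\tag{A.9}$$

$$v_{H_0}^\top(NN^\top)^\ell v_{H_\ell}\ge\tfrac14(2\ell+1)^{-(2\ell+1)}.\tag{A.10}$$

*Here $v_S$ equals $v$ on $S$ and zero elsewhere.*

**Proof of Lemma A.3.** Partition the vertices into four nearly equal sets. The union of some two induces a subgraph with adjacency matrix $A_0$ and spectral radius $\lambda_0\ge\lambda/4$. We work inside this subgraph.

Let $z$ be a nonnegative unit vector with $A_0z=\lambda_0z$. The coordinates below $1/(4\sqrt p)$ have total squared mass at most $1/16$. Deleting them leaves a quadratic form of at least $\lambda_0/2$. Partition the remaining vertices into a bounded number of classes, within each of which the coordinates of $z$ differ by a factor of at most $n^{\eta/2}$. Some two classes $U,U'$, possibly equal, satisfy $z_U^\top A_0z_{U'}\ge c\lambda_0$.

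Retain only the edges with one end in $U$ and the other in $U'$. Their adjacency matrix $A_1$ has spectral radius $\lambda_1\ge c\lambda_0$. By the eigenvector equation, the degrees in $U$ and in $U'$ are at most

$$D=\lambda_0\frac{\max_Uz}{\min_{U'}z},\qquad D'=\lambda_0\frac{\max_{U'}z}{\min_Uz},$$

respectively. Hence $DD'\le n^\eta\lambda_0^2$. Interchanging the classes if necessary, we may assume $D'\le n^{\eta/2}\lambda_0$.

Let $v$ be a nonnegative unit eigenvector of $A_1$ for $\lambda_1$. Give each walk $(i_0,\dots,i_{2\ell})$ in this graph the weight $v_{i_0}v_{i_{2\ell}}/\lambda_1^{2\ell}$. The weights sum to 1. Walks starting in $U$ have total weight $\|v_U\|^2\ge1/2$, because either $U=U'$ or the graph is bipartite.

The walks that occupy the same vertex at two specified times, $m\ge2$ steps apart, have total weight

$$\sum_iv_i^2\frac{(A_1^m)_{ii}}{\lambda_1^m}\le\frac\Delta{\lambda_1^2}\le Cn^{-2\eta}.$$

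Here we used $(A_1^m)_{ii}=(A_1e_i)^\top A_1^{m-2}(A_1e_i)$. Thus self-avoiding walks starting in $U$ have weight at least $1/4$.

As in color-coding [2], color the vertices independently and uniformly by $0,\dots,2\ell$. A self-avoiding walk receives these colors in order with probability $(2\ell+1)^{-(2\ell+1)}$. Fix a coloring for which the weight of such walks starting in $U$ is at least its expectation.

Let $H_r$ consist of the vertices of $U$ with color $2r$, and $L_r$ of those of $U'$ with color $2r-1$. Let $N$ be $A_1/\lambda_1$ restricted to the allowed positions, and restrict $v$ to $H$. Then (A.10) holds, and $\|N\|\le1$ by entrywise domination. The two quantities in (A.9) are at most $D'/\lambda_1^2$ and $DD'/\lambda_1^4$, as required. $\square$

The second lemma shows that a weakly coupled chain of signs forgets its boundary. The Gaussian linearization and convexity in its proof follow Bauerschmidt and Bodineau [4]. For a vector $x$ on $H$, write $x^{(r)}$ for its restriction to $H_{r-1}\cup H_r$.

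**Lemma A.4.** *For $r=1,\dots,\ell$, let $J_r$ be a symmetric matrix on $H_{r-1}\cup H_r$ with $\|J_r\|\le\beta\le1/6$. For $\sigma=\pm1$, let*

$$Z_\sigma=\sum_x\exp\Big\{\frac12\sum_{r=1}^\ell x^{(r)\top}J_rx^{(r)}\Big\},$$

*where the sum is over $x\in\{-1,1\}^H$ equal to $\sigma$ on $H_0$ and to $1$ on $H_\ell$. Then*

$$|\log(Z_+/Z_-)|\le p(6\beta)^\ell .$$

**Proof of Lemma A.4.** Put $U_r=(J_r+\beta I)^{1/2}$, so that $\|U_r\|^2\le2\beta$. For $\omega_r\in\mathbb R^{H_{r-1}\cup H_r}$, define $h=\sum_rU_r\omega_r\in\mathbb R^H$, extending each summand by zero. For $a,b\in[-1,1]$, set

$$\mathcal V_{a,b}(\omega)=\frac12\sum_r\|\omega_r\|^2-a\sum_{i\in H_0}h_i-b\sum_{i\in H_\ell}h_i-\sum_{i\in H\setminus(H_0\cup H_\ell)}\log\cosh h_i,$$

and let $\Phi(a,b)=\log\int e^{-\mathcal V_{a,b}(\omega)}d\omega$.

Adding $\beta I$ to $J_r$ changes the quadratic form on sign vectors by a constant. The Gaussian moment generating function therefore gives $\log Z_\sigma=\Phi(\sigma,1)+\text{const}$. Also, $\Phi(a,b)=\Phi(-a,-b)$. Hence

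$$\log\frac{Z_+}{Z_-}=\frac12\int_{-1}^1\big(E_{1,b}-E_{-1,b}\big)\big[\mathbf 1_{H_\ell}^\top U_\ell\omega_\ell\big]\,db,\tag{A.11}$$

where $E_{a,b}$ refers to the density proportional to $e^{-\mathcal V_{a,b}}$.

Each vertex belongs to at most two of the sets $H_{r-1}\cup H_r$. So the Hessian of $\mathcal V_{a,b}$ lies between $(1-4\beta)I$ and $I$. The diffusion

$$d\omega=-\nabla\mathcal V_{a,b}(\omega)\,dt+\sqrt2\,dW_t$$

therefore converges in law to this density, with convergence of means.

Run two copies $\omega,\omega'$, with $a=1$ and $a=-1$, using the same $b$, starting point and Brownian motion. The gradient in block $r$ is $\omega_r-U_rm^{(r)}$, where $m_i$ equals $a$ on $H_0$, $b$ on $H_\ell$, and $\tanh h_i$ elsewhere. Thus

$$\frac d{dt}(\omega_r-\omega_r')=-(\omega_r-\omega_r')+U_r(m^{(r)}-m'^{(r)}).$$

Let $d_r=\sup_{t\ge0}\|\omega_r-\omega_r'\|$ and $d_{\ell+1}=0$. Since $|m_i|\le1$, we have $d_r\le2\sqrt{2\beta p}$ for every $r$. For $r\ge2$, the boundary $H_0$ is not involved. As $\tanh$ is 1-Lipschitz,

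$$d_r\le2\beta(d_{r-1}+d_r+d_{r+1}).$$

Consequently $\max_{s\ge r}d_s\le6\beta\max_{s\ge r-1}d_s$ for $r\ge2$, which gives $d_\ell\le2\sqrt{2\beta p}\,(6\beta)^{\ell-1}$.

The function inside the expectation in (A.11) is $\sqrt{2\beta p}$-Lipschitz in $\omega_\ell$. Letting $t\to\infty$ bounds (A.11) in absolute value by $4\beta p(6\beta)^{\ell-1}$. $\square$

**Proof of Theorem 2.2(ii).** If $\Delta>n^2$, apply part (i). Otherwise apply Lemma A.3 with $\ell=\lfloor5\alpha/\eta\rfloor+2$, and replace $N$ by $\tau N$. Then $\|N\|\le\tau$, (A.9) still holds, and the left side of (A.10) is at least $c$. Let $N^{(r)}$ be the submatrix with rows $H_{r-1}\cup H_r$ and columns $L_r$.

*Step 1: the two priors.* Under hypothesis $\sigma=\pm1$, let $x_i=\sigma$ on $H_0$ and $x_i=1$ on $H_\ell$. Let the other $x_i$, $i\in H$, be independent uniform signs. Independently, let $g_j$, $j\in L$, be i.i.d. standard normal. Write $D_x,D_g$ for the corresponding diagonal matrices. On $\mathcal I=H\cup L$, define

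$$\Sigma=\begin{pmatrix}I+\Xi&\Theta\\\Theta^\top&I\end{pmatrix},\qquad\Theta=\frac{D_xND_g}{\sqrt2},\qquad\Xi=\frac12D_xN(D_g^2-I)N^\top D_x.\tag{A.12}$$

Its Schur complement does not depend on $g$:

$$I+\Xi-\Theta\Theta^\top=D_x(I-NN^\top/2)D_x\succ0.$$

Take $a=v_{H_0}+v_{H_\ell}$, extended by zero on $L$. Then $a^\top\Sigma^{-1}a$ is a constant $q_\sigma$. Expanding the inverse as a series of nonnegative matrices gives

$$q_+-q_-=4v_{H_0}^\top(I-NN^\top/2)^{-1}v_{H_\ell}\ge2^{2-\ell}v_{H_0}^\top(NN^\top)^\ell v_{H_\ell}\ge c.\tag{A.13}$$

*Step 2: admissibility.* Let $\mathcal P$ be either the identity map or the map that retains only the entries where $\bar A$ vanishes. We have

$$2D_x(\mathcal P\Xi)D_x=\sum_j(g_j^2-1)\,\mathcal P(N_jN_j^\top).$$

The nonnegative matrix $\sum_j\{\mathcal P(N_jN_j^\top)\}^2$ is entrywise at most $(\max_j\|N_j\|^2)NN^\top$. Lemma A.1(i) and (A.9) give

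$$E\|\mathcal P\Xi\|\le Cn^{-1/2-\eta/4}\log n=o(n^{-1/2}).$$

The matrix $\Theta$ is supported on edges, and $\|\Theta\|^2\le\tau^2/2+\|\Xi\|$. Hence, with probability tending to 1, $\|\Sigma-I\|\le\tau$ and $\Sigma$ is admissible. By Lemma A.2 and (A.13), it suffices to prove $\mathrm{TV}(P_+,P_-)\to0$.

*Step 3: reduction to an Ising model.* For each time $t$, draw a standard normal vector $X_t$ on $L$ and a standard normal vector $Y_t^{0}$ on $H_0\cup H_\ell$. For $r=1,\dots,\ell$, define the following vector on $H_{r-1}\cup H_r$:

$$Y_t^{r}=D_{x^{(r)}}\Big\{\sum_{j\in L_r}N_jg_jX_{jt}+\big(I-N^{(r)}N^{(r)\top}\big)^{1/2}\zeta_t^{r}\Big\}.$$

The $\zeta_t^r$ are standard normal, and all the vectors $X_t,Y_t^0,\zeta_t^r$ are independent of one another and of $(x,g)$. Each vertex of $H$ occurs in exactly two of $Y_t^0,\dots,Y_t^\ell$. Given $(x,g)$, the vectors

$$\Big(2^{-1/2}\sum_{r=0}^\ell Y_t^r,\ X_t\Big),\qquad t=1,\dots,n,$$

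are therefore i.i.d. $N(0,\Sigma)$, with $\Sigma$ as in (A.12).

Reveal all the $X_t$ and $Y_t^r$. This can only increase total variation. The laws of $X$ and $Y^0$ do not depend on the parameters.

Write $X_j,Y_i^r\in\mathbb R^n$ for the time series at a vertex, and stack the $Y_i^r$ into $Y^r$. Condition on $(X,x)$ and integrate out $g$. The vectors $Y^1,\dots,Y^\ell$ are then independent and centered Gaussian. The covariance of $Y^r$ has $n\times n$ blocks $x_ix_{i'}(I+\mathcal E^r)_{ii'}$, where

$$\mathcal E^r=\sum_{j\in L_r}N_jN_j^\top\otimes(X_jX_j^\top-I_n).$$

This covariance is positive definite, and its determinant is free of $x$. Put $F^r=\mathcal E^r(I+\mathcal E^r)^{-1}$, and define a symmetric matrix from the revealed data by

$$(J_r)_{ii'}=Y_i^{r\top}F^r_{ii'}Y_{i'}^r\quad(i\ne i'),\qquad(J_r)_{ii}=0.$$

Since $(I+\mathcal E^r)^{-1}=I-F^r$ and $x_i^2=1$, the likelihood of $x$ is proportional to $\exp\{\frac12\sum_rx^{(r)\top}J_rx^{(r)}\}$. The likelihood ratio of the two hypotheses is thus exactly $Z_+/Z_-$, in the notation of Lemma A.4.

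*Step 4: the couplings are small.* Fix $r$ and omit it from the notation. Since $E(X_jX_j^\top-I_n)^2=(n+1)I_n$, Lemma A.1(i) and (A.9) give

$$E\|\mathcal E\|\le Cn^{-\eta/4}\log n.\tag{A.14}$$

Let $\mathcal E_{i\cdot}$ be the $i$th block row of $\mathcal E$, and put $\rho=\max_i\|\mathcal E_{i\cdot}\|_F$. By independence and (A.9),

$$E\|\mathcal E_{i\cdot}\|_F^2=n(n+1)\sum_{j\in L_r}N_{ij}^2\|N_j\|^2\le Cn^{-\eta}.$$

The entries of $\mathcal E$ are Gaussian polynomials of degree two. By hypercontractivity, their $L^q$ norms are at most $q-1$ times their $L^2$ norms for $q\ge2$. Minkowski's inequality gives the same comparison for $\|\mathcal E_{i\cdot}\|_F$. Taking $q=\log p$ yields

$$E\rho\le Cn^{-\eta/2}\log n.\tag{A.15}$$

Now condition on an $X$ with $\|\mathcal E\|\le1/2$. Changing $x$ conjugates $J$ by a diagonal sign matrix, so we may assume $Y\sim N(0,I+\mathcal E)$ when bounding $\|J\|$.

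Let $F^\circ$ be $F$ with its diagonal blocks replaced by zero. Then $\|F^\circ\|\le4\|\mathcal E\|$, and its block rows have Frobenius norm at most $2\rho$. We have $EJ_{ii'}=\operatorname{tr}(F_{ii'}^{\circ\top}\mathcal E_{ii'})$. Bounding the absolute row sums by Cauchy–Schwarz gives

$$\|EJ\|\le2\rho^2.\tag{A.16}$$

For $z=(z_i)$ with $z_i\in\mathbb R^n$, let $\mathsf D(z)$ be the block diagonal matrix whose diagonal blocks are the columns $z_i$. Then $J=\mathsf D(Y)^\top F^\circ\mathsf D(Y)$. Apply Lemma A.1(iii) to the quadratic forms $b^\top Jb$ with $\|b\|=1$. This gives

$$E\|J-EJ\|\le2E\|\mathsf D(Y)^\top F^\circ\mathsf D(Y')\|\le4E\|\mathsf D(z)^\top F^\circ\mathsf D(z')\|,$$

where $z,z'$ are independent standard normal vectors. The last step uses Jensen's inequality twice. Indeed, $I+\mathcal E\preceq2I$, so $\sqrt2z$ has the law of $Y$ plus an independent centered Gaussian vector.

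For a fixed matrix $U$ with block rows $U_{i\cdot}$ and dimensions at most $np$, Lemma A.1(ii) gives

$$E\|\mathsf D(z)^\top U\|\le C\sqrt{\log n}\,\Big(\|U\|+\max_i\|U_{i\cdot}\|_F\Big).\tag{A.17}$$

Apply this conditionally on $z'$, with $U=F^\circ\mathsf D(z')$. A second application, to $U^\top=\mathsf D(z')^\top F^\circ$, bounds $E\|U\|$ by $C\sqrt{\log n}\,(\|\mathcal E\|+\rho)$. Each $U_{i\cdot}$ is centered Gaussian with $E\|U_{i\cdot}\|_F^2\le4\rho^2$. Gaussian concentration therefore gives $E\max_i\|U_{i\cdot}\|_F\le C\rho\sqrt{\log n}$. Altogether,

$$E\|J-EJ\|\le C(\|\mathcal E\|+\rho)\log n.$$

Remove the conditioning on $X$. With (A.14)–(A.16), we obtain $\max_r\|J_r\|=O_P(n^{-\eta/4}\log^2n)$ under either hypothesis.

*Step 5: conclusion.* With probability tending to 1, Lemma A.4 applies with $\beta=n^{-\eta/5}$. On that event,

$$|\log(Z_+/Z_-)|\le6^\ell n^{\alpha-\ell\eta/5}\to0.$$

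Hence $\mathrm{TV}(P_+,P_-)\le E_+(1-Z_-/Z_+)_+\to0$, which completes the proof. $\square$

**Proof of Theorem 2.3.** In (i), we have $\theta^k\le n^{-1/2}$ and $k^2(\lambda+1)/n\to0$. The sum in Theorem 2.1 is therefore bounded, and the risk is $O(r_n)$. Since $\sqrt\Delta\le\lambda$, we also have $r_n\to0$, so Theorem 2.2(i) gives the matching lower bound.

In (ii), $r_n\to0$ and the sum is bounded for each fixed $k$. Thus $\limsup\mathcal R_n(G)\le C\theta^k$. Let $k\to\infty$.

In (iii), $r_n$ is bounded by a negative power of $n$. If $\lambda\le n^{1+o(1)}$, the sum is $n^{o(1)}$ for each fixed $k$, and the same argument applies. Otherwise $\lambda\ge n^{1+\eta'}$ along a subsequence, for some $\eta'>0$. Theorem 2.2(ii) then rules out consistency. $\square$

**Proof of Theorem 2.4.** Use the prior (A.8) with $r=\tau$ and $a=e_1$, embedded as in Lemma A.2. Given a rule $\widehat{\mathbf w}$, let $\widehat b$ be the unit vector in the direction of its weights on the $d$ neighbors. If these weights vanish, choose a fixed unit vector.

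Completing the square shows that the squared Sharpe ratio of the position in this star is at most $(c_0/8)^2p/\{1-(s^\top\widehat b)^2\}$. By Cauchy–Schwarz, the squared Sharpe ratio of a portfolio is at most the sum of those of its positions in independent blocks. Comparing with (A.7), and using $\mathcal A\le Cp$, we get

$$1-\mathrm{SR}(\widehat{\mathbf w})^2/\mathcal A\ge c\{\tau^2-(s^\top\widehat b)^2\}.$$

The mutual information between $\xi$ and the data is at most the average divergence from the model with $s=0$. That divergence is $-\frac n2\log(1-\tau^2)\le n\tau^2$.

For any fixed unit vector $b$, we have $E\exp\{(\xi^\top b)^2/4\}\le\sqrt2$. The variational inequality for relative entropy therefore gives $E(\xi^\top\widehat b)^2\le4(n\tau^2+1)$. Hence $E(s^\top\widehat b)^2\le Cn/d\to0$, uniformly over rules. $\square$

## References

[1] E. Abbe, E. Boix-Adserà, An information-percolation bound for spin synchronization on general graphs, Ann. Appl. Probab. 30 (2020) 1066–1090.

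[2] N. Alon, R. Yuster, U. Zwick, Color-coding, J. ACM 42 (1995) 844–856.

[3] Z.D. Bai, H. Liu, W.K. Wong, Enhancement of the applicability of Markowitz's portfolio optimization by utilizing random matrix theory, Math. Finance 19 (2009) 639–667.

[4] R. Bauerschmidt, T. Bodineau, A very simple proof of the LSI for high temperature spin systems, J. Funct. Anal. 276 (2019) 2582–2588.

[5] B. Chen, S.-F. Huang, G. Pan, High dimensional mean–variance optimization through factor analysis, J. Multivariate Anal. 133 (2015) 140–159.

[6] R.Y. Chen, A. Gittens, J.A. Tropp, The masked sample covariance estimator: an analysis using matrix concentration inequalities, Inf. Inference 1 (2012) 2–20.

[7] N. El Karoui, High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation, Ann. Statist. 38 (2010) 3487–3566.

[8] J. Fan, Y. Liao, M. Mincheva, Large covariance estimation by thresholding principal orthogonal complements, J. R. Stat. Soc. Ser. B 75 (2013) 603–680.

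[9] J. Fan, H. Weng, Y. Zhou, Optimal estimation of functionals of high-dimensional mean and covariance matrix, arXiv:1908.07460, 2019.

[10] S. Hong, W. Li, G. Pan, High-dimensional precision matrix quadratic forms: estimation framework for $p>n$, arXiv:2601.03815, 2026.

[11] W. Kong, G. Valiant, Estimating learnability in the sublinear data regime, arXiv:1805.01626, 2018.

[12] E. Levina, R. Vershynin, Partial estimation of covariance matrices, Probab. Theory Related Fields 153 (2012) 405–419; arXiv:1008.1716.

[13] J. Lu, Optimal linear functional estimation for proportionally high-dimensional linear models, arXiv:2610.06875, 2026.

[14] H.M. Markowitz, Portfolio selection, J. Finance 7 (1952) 77–91.

[15] Y. Polyanskiy, Y. Wu, Application of the information-percolation method to reconstruction problems on graphs, Math. Stat. Learn. 2 (2019) 1–24.

[16] J.A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015) 1–230.

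[17] J.A. Tropp, The expected norm of a sum of independent random matrices: an elementary approach, in: High Dimensional Probability VII, Birkhäuser, 2016, pp. 173–202.

[18] N. Verzelen, E. Gassiat, Adaptive estimation of high-dimensional signal-to-noise ratios, Bernoulli 24 (2018) 3683–3710.
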